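# Exact minimax rates in the semi functional partial linear model with an independent curve and additive logistic missingness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the slope of a semi-functional partial linear regression when the scalar covariates are independent of the curve and the response is missing at random through an additive logistic mechanism. The linear index of the mechanism is assumed positive, with density of order $x^ae^{-\nu x}$, and its functional part is assumed bounded below. For a known index and any atomless law of the curve, the minimax rate is exactly $n^{-1/2}(\log n)^{\nu}(\log\log n)^{-a/2}$. It is attained by a least squares estimator that needs no smoothness and no small-ball condition. With one scalar covariate and a non-negligible proportion of missing responses, the index coefficient may be unknown. For a known index, a Hölder mechanism, a bounded regression operator and Gaussian curves with eigenvalues $O(j^{-\gamma})$, $\gamma>1$, we also find the exact rate. It is root-$n$ if and only if the covariance has finite rank.

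**Keywords:** functional data analysis; partial linear regression; missing at random data; minimax rate; polynomial approximation

**Mathematics Subject Classification:** 62R10, 62C20, 62D10, 62G20

## 1. Introduction

Many regression problems in functional data analysis involve both a curve and some scalar covariates [1]. The semi-functional partial linear regression (SFPLR) model of [2] combines them as
$$Y=\mathbf X^\top\beta+m(\xi)+\epsilon ,$$
where $\mathbf X\in\mathbb R^p$, $\xi$ is a functional variable and $m$ is an unknown operator. The usual estimators of $\beta$ first smooth $Y$ and $\mathbf X$ over $\xi$, by kernels [2] or by $k$ nearest neighbors (kNN) [3].

Responses missing at random (MAR) were treated in [4] with kernels, and by Naceri et al. [5] with kNN local linear weights. The root-$n$ theorem of [5] allows a general mechanism but restricts the curve severely. Its conditions on $k$ imply that $\phi(h)/h^{\eta}\to\infty$ along the bandwidths, where $\phi$ is the small-ball function and $\eta$ is the Hölder exponent. For $\eta\le1$ and the norm distance, this fails for every nondegenerate Gaussian curve. More generally, smoothing over an infinite-dimensional variable typically has logarithmic accuracy [6].

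Two features of [5] suggest another approach. The curve is described there as an independent covariate. In the simulation study, $\mathbf X$ has exponential coordinates and, following [4], the log odds of response are a linear function of $\mathbf X$ plus a function of $\xi$. With complete data, independence would make the curve harmless, since ordinary least squares would be root-$n$ consistent. Among the respondents, however, $\mathbf X$ and $\xi$ are dependent. So we ask: **when all the confounding is created by such a missingness mechanism, how much accuracy is lost?**

We answer this for a positive linear index $T$ with density of order $x^ae^{-\nu x}$ and a functional part bounded below. For a known index and no smoothness, the sample size $n$ is in effect replaced by $n\,\mathbb P(T>2\log\log n)$. For $p=1$, this remains true with an unknown index coefficient, provided that missingness does not vanish. For a Hölder mechanism and the Gaussian curves of Theorem 3.3, the effective size is $n\,\mathbb P(T>2\log (D_n+1))$, where $D_n$ counts the principal components that $n$ observations can resolve.

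Once the curve is ignored, the problem becomes a sample selection model [7] without an exclusion restriction, and our estimator is a series control function estimator in the manner of Newey [8]. Known approaches to such models include identification at infinity [9, 10], root-$n$ estimation when the selection probability is not a monotone function of a linear index [11], and exact rates in the parametric Gaussian model [12]. Here the selection probability is a monotone function of a linear index, and the heterogeneity $(m(\xi),b(\xi))$, with $b$ as in (2.1), is nonparametric. To our knowledge, no minimax rate was available in this case.

Several tools are borrowed. Removing many powers of a nuisance error is the idea of higher-order orthogonality [13, 14], and exponentially small bias under analyticity appears for panel models in [15]. Lower bounds based on nuisance functions with independent values at the sample points go back to [16, 17]. For lower bounds based on polynomial approximation, see [18].

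Section 2 defines the estimators. Section 3 gives the assumptions and results, Section 4 applies them to the design of [5], and Section 5 concludes. The proofs are in the appendix.

## 2. The model and its estimation

We observe $n$ independent copies of $(\mathbf X,\xi,\delta,\delta Y)$, where $Y$ follows the SFPLR model and
$$\mathbb P(\delta=1\mid Y,\mathbf X,\xi)=\operatorname{expit}\{\alpha^\top\mathbf X+b(\xi)\},\qquad \operatorname{expit}(x)=\frac1{1+e^{-x}}. \tag{2.1}$$
The function $b$ is unknown. Put
$$T=\alpha^\top \mathbf X,\qquad u=e^{-T},\qquad t=t(\xi)=e^{-b(\xi)},$$
so that the response probability is $1/(1+tu)$. Complete $T$ to linear coordinates $(T,Z)$ on $\mathbb R^p$ and write $\mathbf X^\top\beta=\beta_0T+\beta_1^\top Z$.

If $\mathbf X$ and $\xi$ are independent, then
$$\mathbb E(Y\mid\mathbf X,\delta=1)=\mathbf X^\top\beta+\Lambda(u),\qquad \Lambda(z)=\frac{\mathbb E\{m(\xi)/(1+tz)\}}{\mathbb E\{1/(1+tz)\}}. \tag{2.2}$$
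When $t$ is bounded, $\Lambda$ is analytic at $0$, however rough $m$ and $b$ are. In contrast, $T=-\log u$ is singular there. Polynomials in $u$ can therefore remove $\Lambda$ without removing $T$.

Let $\mathcal P_J$ be the polynomials of degree at most $J$. We define
$$\widehat\beta_n=\arg\min_\beta\ \min_{q\in\mathcal P_J}\sum_{i=1}^n\delta_i\{Y_i-\mathbf X_i^\top\beta-q(u_i)\}^2=\Big(\sum_{i=1}^n\delta_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^\top\Big)^{-1}\sum_{i=1}^n\delta_i\widetilde{\mathbf X}_iY_i . \tag{2.3}$$
Here $\widetilde{\mathbf X}_i$ is the residual of $\mathbf X_i$ in the complete-case regression on $1,u_i,\dots,u_i^J$. The estimator is set to zero if the matrix is singular. It has the same form as the estimator of [5], but it does not use the curves.

When $p=1$ and $\alpha\in[\alpha_-,\alpha_+]\subset(0,\infty)$ is unknown, we maximize the Bernoulli likelihood of the $\delta_i$ over the functions
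$$\pi_{\alpha',G}(x)=\int\frac{dG(t)}{1+te^{-\alpha'x}}. \tag{2.4}$$
Here $\alpha'\in[\alpha_-,\alpha_+]$, and $G$ ranges over the probability measures on $[0,e^B]$ with mean at least $e^{-B}$, with $B$ as in (A3) below. Let $\widehat\alpha$ be a maximizing $\alpha'$, rounded to a grid of $[\alpha_-,\alpha_+]$ with mesh $n^{-1/2}$. We write $\widetilde\beta_n$ for (2.3) computed with $\widehat u_i=e^{-\widehat\alpha X_i}$.

## 3. Notations and assumptions

Fix $B,M\ge1$, $\nu>0$ and $a\ge0$, and put
$$r(J)=J^\nu(\log J)^{-a/2},\qquad J\ge2 .$$
We write $f\asymp g$ when $f/g$ lies between two positive constants. The law of $\mathbf X$ is fixed, and $O_P$ statements are uniform over the models considered.

A sequence $\varrho_n$ is the *minimax rate* if two conditions hold. Some estimator has error $O_P(\varrho_n)$. Moreover, for some $c>0$ and all large $n$, every estimator has error at least $c\varrho_n$ with probability at least $1/4$ under some model of the class.

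### 3.1. Technical assumptions

(A1) $\mathbf X$ and $\xi$ are independent.

(A2) $\mathbb E(\epsilon\mid\mathbf X,\xi)=0$, $\mathbb E(\epsilon^2\mid\mathbf X,\xi)\le M^2$ and $\mathbb Em(\xi)^2\le M^2$.

(A3) The mechanism is (2.1), with $b$ measurable and $b\ge-B$.

(A4) $T>0$ has a density $f(x)\asymp x^ae^{-\nu x}$ on $(0,\infty)$.

(A5) If $p>1$, then $\mathbb E|Z|^4<\infty$ and $\mathbb E\operatorname{Var}(Z\mid T)$ is positive definite.

**Comments on the assumptions.** Conditions (A1) and (A3) are the structural ones. Given (A4), the bound on $b$ is the usual requirement that response probabilities stay away from zero. Condition (A4) covers exponential laws and gamma laws with shape at least one, and gives $r(J)^{-2}\asymp\mathbb P(T>2\log J)$. Nothing is assumed about the space in which $\xi$ lives.

### 3.2. Main results

The first theorem requires no smoothness.

**Theorem 3.1.** *Assume (A1)–(A5), with $\alpha$ known. Let $J=\lceil K\log n\rceil$, where $K\ge K_0$ is fixed and $K_0$ depends only on $B$.*

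*(i) Uniformly over the law of $\xi$,*
$$\widehat\beta_{n,0}-\beta_0=O_P\Big(\frac{(\log n)^\nu}{\sqrt n\,(\log\log n)^{a/2}}\Big),\qquad \widehat\beta_{n,1}-\beta_1=O_P(n^{-1/2}).$$

*(ii) For every atomless law of $\xi$, the first rate is the minimax rate for $\beta_0$. The lower bound holds even if $\epsilon$ is independent standard normal, $|m|\le1$ and $|b|\le1$.*

*(iii) Fix a model in which, in addition, $\mathbb Em(\xi)^4<\infty$, $\mathbb E(\epsilon^4\mid\mathbf X,\xi)$ is bounded, and $\mathbb E(\epsilon^2\mid\mathbf X,\xi)$ is bounded away from zero. Then each coordinate of $\widehat\beta_n-\beta$, divided by its standard deviation given $(\mathbf X_i,\delta_i)_{i\le n}$, converges in law to $N(0,1)$.*

The second theorem shows that the index coefficient can be estimated at no cost in rate.

**Theorem 3.2.** *Let $p=1$, and let $X>0$ have a density $\asymp x^ae^{-\nu_0x}$, $\nu_0>0$. Assume (A1)–(A3) and $\mathbb Ee^{-b(\xi)}\ge e^{-B}$, with $\alpha\in[\alpha_-,\alpha_+]$ unknown. With $J$ as above, and uniformly in $\alpha$,*
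$$\widetilde\beta_n-\beta=O_P\Big(\frac{(\log n)^{\nu_0/\alpha}}{\sqrt n\,(\log\log n)^{a/2}}\Big).$$
*For an atomless law of $\xi$, this is the minimax rate at each $\alpha$, even among estimators that know $\alpha$.*

The third theorem measures how much smoothness helps. Let $\xi$ be a nonzero centered Gaussian element of a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define
$$D_n=\max\{D\ge1:\ \lambda_D^{\,D}\ge1/n\}.$$

**Theorem 3.3.** *Fix such a law, with $\lambda_j=O(j^{-\gamma})$ for some $\gamma>1$. Fix $L>0$ and $0<\eta\le1$. Assume (A1)–(A5) with $\alpha$ known, $|m|\le M$, and $|b(x)-b(x')|\le L\|x-x'\|^\eta$. Then the minimax rate for $\beta_0$ is*
$$n^{-1/2}\,r(D_n+1).$$
*It is unchanged if $m$ must satisfy the same Hölder condition and $\epsilon$ is independent standard normal. In particular, the rate is $n^{-1/2}$ if and only if the covariance has finite rank.*

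In finite rank, root-$n$ estimation is thus possible in every dimension and for every Hölder exponent of $b$, with no smoothness of $m$.

## 4. Application to a simulation design

In [5], $X_1$ and $X_2$ are exponential with parameter $0.5$, which we read as the rate, and we take them independent. The response probability is
$$\operatorname{expit}\Big\{2\alpha_0\Big(X_1+X_2+\int\xi^2\Big)\Big\},\qquad \alpha_0\in\{0.25,\,0.5,\,1\}.$$
Hence $b\ge0$, and (A4) holds with $a=1$ and $\nu=1/(4\alpha_0)$. Condition (A5) holds with $Z=X_1-X_2$.

The difference of the two slopes is therefore always root-$n$ estimable. Keeping these covariates and this known index, Theorems 3.1 and 3.3 give the following rates for their sum.

| Curve | Condition on $b$ | $\sqrt n\ \times$ minimax rate |
|---|---|---|
| Any atomless law | measurable | $(\log n)^\nu(\log\log n)^{-1/2}$ |
| Brownian motion | Hölder | $(\log n)^\nu(\log\log n)^{-\nu-1/2}$ |
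| Gaussian, $\lambda_j\asymp e^{-j}$ | Hölder | $(\log n)^{\nu/2}(\log\log n)^{-1/2}$ |
| Gaussian, finite rank | Hölder | $1$ |

In the second row $D_n\asymp\log n/\log\log n$, and in the third $D_n\asymp\sqrt{\log n}$. For Brownian curves, the best use of the curves and of their smoothness improves on (2.3) only by a power of $\log\log n$.

## 5. Conclusions

Under (A1)–(A5), missing responses cost an explicit logarithmic factor in one direction of the slope, and that factor can be reached without smoothing over the curves. The arguments rely on independence and on the logistic link. We have not treated an unknown index when $p>1$ or in Theorem 3.3. We have also not studied finite-sample performance or a data-driven choice of $J$.

## Appendix

The positive constants $c,C$ may change from line to line and do not depend on $n$, $J$, $\tau$ or $h$. We always take $J\ge J_0$ for a large constant $J_0$. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the law of $\mathbf X$. For polynomials, $\|\cdot\|_\infty$ is the supremum on $[0,1]$.

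We use three classical facts [19].

- Markov's inequality: $\|q'\|_\infty\le2J^2\|q\|_\infty$ for $q\in\mathcal P_J$.
- The coefficients of $q\in\mathcal P_J$ are at most $C^J\|q\|_\infty$ in absolute value.
- There is $\rho=\rho(B)>1$ such that a function analytic and bounded by $1$ within distance $e^{-B}/4$ of $[0,1]$ is within $C\rho^{-J}$ of $\mathcal P_J$ on $[0,1]$.

We take $K_0=2/\log\rho$.

For $\tau\in[0,e^B]$, put
$$v=v_\tau=\frac{(1+\tau)u}{1+\tau u},\qquad\text{so that}\qquad T=-\log v+\log(1+\tau-\tau v). \tag{5.1}$$
Note that $v_0=u$. Uniformly in $\tau$, we have $v\asymp u$, $T\asymp\log(1/v)$ and $|dT/dv|\asymp1/v$. Hence $v$ has a density $\asymp v^{\nu-1}\log^a(1/v)$ on $(0,1)$. Writing $v=\sin^2(\theta/2)$, the angle $\theta\in(0,\pi)$ has a density
$$g(\theta)\asymp v^{\nu-1/2}(1-v)^{1/2}\log^a(1/v). \tag{5.2}$$

**Lemma 5.1.** *Let $\mathbb P(\xi\in\mathcal C)>0$ and $\mathbb E\{m(\xi)^2\mid\xi\in\mathcal C\}\le M^2$. Given $\mathbf X$, $\delta=1$ and $\xi\in\mathcal C$, the response has mean $\mathbf X^\top\beta+\Lambda(v_\tau)$ and variance at most $C$, where $\Lambda$ has the following properties.*

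*(i) If $\tau=0$, then $\Lambda$ is analytic and bounded by $C$ within distance $e^{-B}/2$ of $[0,1]$.*

*(ii) If $|t-\tau|\le h\le1/4$ on $\mathcal C$, then $\Lambda$ is within $C(2h)^J$ of $\mathcal P_J$ on $[0,1]$.*

*Proof.* With $\kappa=(t-\tau)/(1+\tau)$, we have $1+tu=(1+\tau u)(1+\kappa v)$. Independence and MAR give
$$\Lambda(z)=\frac{\mathbb E\{m(\xi)/(1+\kappa z)\mid\xi\in\mathcal C\}}{\mathbb E\{1/(1+\kappa z)\mid\xi\in\mathcal C\}}.$$
The variance bound holds because the response probability is at least $1/(1+e^B)$.

On the neighborhood in (i), and on the disc $|z|\le1/(2h)$ in (ii), we have $\operatorname{Re}(1+\kappa z)\ge1/2$ and $|1+\kappa z|\le C$. The numerator is therefore bounded, and the denominator has real part at least $c$. This proves (i). Taylor expansion at $0$ gives (ii). □

The next two lemmas bound the distance from $T$ to the polynomials in both directions.

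**Lemma 5.2.** *There is a function $\Psi_J$ on $(0,\pi)$ such that, with $v=\sin^2(\theta/2)$:*

*(i) $\int\Psi_J\,q(v)\,d\theta=0$ for all $q\in\mathcal P_J$;*

*(ii) $\int|\Psi_J|\,d\theta\le C$, and $\int\Psi_J^2v^s/g\,d\theta\le CJ^{-2s}r(J)^2$ for $0\le s\le1$;*

*(iii) $H_J(y):=\int\Psi_J/(v+y)\,d\theta$ is nonnegative for $y>0$, and is at least $cJ^2$ on $[J^{-2},2J^{-2}]$.*

*Consequently, $\|T-q(v_\tau)\|_2\ge c/r(J)$ for all $q\in\mathcal P_J$.*

*Proof.* Fix an integer $k\ge\nu+a+1$ and a nonzero smooth function $\chi\ge0$ supported in $[1,2]$. Define
$$\Psi_J(\theta)=\{-J^2v(1-v)\}^k\sum_j\chi\Big(\frac j{2J}\Big)\cos j\theta .$$
The frequencies satisfy $j\ge2J>J+2k$, which gives (i).

By Poisson summation, the sum is at most $C_AJ(1+J\theta)^{-A}$ in absolute value, for every $A$. Thus
$$|\Psi_J|\le C_AJ(J\theta)^{2k}(1+J\theta)^{-A}(1-v)^k .$$
We also have
$$\frac{1-v}{\log(1/v)}\le\frac C{\log(e/v)}\le\frac{C(1+J\theta)}{\log J},$$
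where the last step follows by separating $\theta\le J^{-1/2}$ from $\theta>J^{-1/2}$. Insert these bounds and (5.2), take $A$ large, and substitute $z=J\theta$. This gives (ii).

For (iii), put $w=(\sqrt{1+y}-\sqrt y)^2$. The Poisson kernel formula reads
$$\int_0^\pi\frac{\cos j\theta}{v+y}\,d\theta=\frac{\pi w^j}{\sqrt{y(1+y)}}.$$
The function $\{-v(1-v)\}^k/(v+y)$ equals $\{y(1+y)\}^k/(v+y)$ plus a polynomial in $v$ of degree less than $2k$. Therefore
$$H_J(y)=\pi J^{2k}\{y(1+y)\}^{k-1/2}\sum_j\chi\Big(\frac j{2J}\Big)w^j .$$
Since $w\ge e^{-2\sqrt y}$ and $j\le4J$, (iii) follows.

Finally, $-\log v=\int_0^\infty\{(v+y)^{-1}-(1+y)^{-1}\}\,dy$, so
$$\int\Psi_J\,(-\log v)\,d\theta=\int_0^\infty H_J(y)\,dy\ge c .$$
The other term of $T$ in (5.1) is within $C\rho^{-J}$ of $\mathcal P_J$. Hence $\int\Psi_J\{T-q(v)\}\,d\theta\ge c$ for $J\ge J_0$. The Cauchy–Schwarz inequality and (ii) with $s=0$ finish the proof. □

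Fix an integer $N>\nu+2$. Put $R_J(v)=\log\{e/(J^2v)\}$ if $J^2v\le1$, and $R_J(v)=(J^2v)^{-N}$ otherwise. Replacing $v$ or $J$ by a fixed multiple changes $R_J$ by a bounded factor.

**Lemma 5.3.** *There is $q_J\in\mathcal P_J$ with $\|q_J\|_\infty\le2J^2$ and $|\log v+q_J(v)|\le CR_J(v)$ on $(0,1]$. Moreover,*
$$\|R_J(u)\|_2\le \frac C{r(J)},\qquad \|uR_J(u)\|_2\le \frac C{J^2r(J)} .$$

*Proof.* Let $l=\lfloor J/N\rfloor$ and
$$P(v)=\Big\{\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big\}^{2N}.$$
Then $P\in\mathcal P_J$, $P(0)=1$ and $0\le P(v)\le\min\{1,(l^2v)^{-N}\}$. Take $q_J(v)=\int_v^1\{1-P(y)\}\,dy/y$. Markov's inequality bounds $q_J$, and
$$-\log v-q_J(v)=\int_v^1P(y)\,\frac{dy}y\in[0,CR_J(v)].$$
The norm bounds follow from the density of $u$ by substituting $z=J^2u$. □

**Lemma 5.4.** *Fix $\tau$, and let $V$ be the space of functions $\psi=\gamma_0T+\gamma_1^\top Z+q(v_\tau)$ with $q\in\mathcal P_J$. Then*
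$$\|\psi\|_2^2\ge c\{\gamma_0^2/r(J)^2+|\gamma_1|^2\},\qquad\|\psi\|_4\le J^C\|\psi\|_2 . \tag{5.3}$$
*Let $(\mathbf X_i,\delta_i)$, $i\le n'$, be i.i.d., with $\mathbf X_i$ distributed as $\mathbf X$ and $\mathbb P(\delta_i=1\mid\mathbf X_i)\ge1/(1+e^B)$. With probability at least $1-J^C/n'$,*
$$\sum_{i\le n'}\delta_i\psi(\mathbf X_i)^2\ge cn'\|\psi\|_2^2\qquad\text{for all }\psi\in V. \tag{5.4}$$

*Proof.* By (A5), $|\gamma_1|\le C\|\psi\|_2$, and therefore $\|\gamma_0T+q\|_2\le C\|\psi\|_2$. Lemma 5.2 gives $|\gamma_0|\le Cr(J)\|\psi\|_2$, which proves the first inequality. It also gives $\|q\|_2\le J^C\|\psi\|_2$.

By Markov's inequality, $|q|\ge\|q\|_\infty/2$ on an interval of length $1/(4J^2)$. The variable $v$ falls in that interval with probability at least $J^{-C}$. Hence $\|q\|_\infty\le J^C\|\psi\|_2$, and the second inequality follows.

Let $(e_j)$ be an orthonormal basis of $V$. The matrix with entries $n'^{-1}\sum_i\delta_ie_j(\mathbf X_i)e_l(\mathbf X_i)$ has expectation at least $I/(1+e^B)$. By (5.3), its expected squared Frobenius distance to that expectation is at most $J^C/n'$. Chebyshev's inequality gives (5.4). □

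The following lemma contains the lower bound. Call a random measurable function $\omega$ of the curve, independent of $(\mathbf X_i,\xi_i)_{i\le n}$, a *phase field* if it has this property: with probability tending to one, the curves are such that $\omega(\xi_1),\dots,\omega(\xi_n)$ are conditionally independent and uniform modulo $2\pi$.

**Lemma 5.5.** *There are constants $c_*,C_*$ with the following property. Let $\omega$ be a phase field, let $0<h\le1/5$, and suppose that $J\ge J_0$ and $(C_*/h)^J\le n^{1/8}$. Put*
$$\Delta=c_*r(J)/\sqrt n,\qquad b=-\log(1-h\cos\omega),$$
*and let $\epsilon$ be independent standard normal. There is a trigonometric polynomial $A$ with $\sup|A|+\sup|A'|\le n^{1/8}$ such that the hypotheses*
$$\mathsf H_0:\ \beta=0,\ m=0,\qquad\qquad \mathsf H_1:\ \beta_0=\Delta,\ \beta_1=0,\ m=-\Delta A(\omega)$$
*give laws of the sample, averaged over $\omega$, at total variation distance at most $1/2$ for large $n$.*

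*Proof.* Consider one observation with a uniform phase. Its response probability is $1/(1+u-uh\cos\omega)$. Define $w\in(0,1)$ by
$$\frac{2w}{1+w^2}=\frac{uh}{1+u}.$$
Given $\mathbf X$ and $\delta=1$, the phase has density proportional to the Poisson kernel $(1-2w\cos\omega+w^2)^{-1}$. Hence
$$\mathbb E(\cos j\omega\mid\mathbf X,\delta=1)=w^j. \tag{5.5}$$

Let $w_1\in[h/4,h/2]$ be the value of $w$ at $u=1$, and put $y=w/w_1\in(0,1]$. Solving for $u$ gives
$$T=-\log y+\Gamma(y),\qquad \Gamma(y)=\log\Big\{\frac{2(1+w_1^2y^2)}{1+w_1^2}-y\Big\}.$$
As $w_1\le1/10$, the expression in braces has real part at least $2/5$ for complex $|y|\le3/2$. So $\Gamma$ is analytic and bounded there, and $y\asymp u$.

Let $Q(y)=\sum_{j\le J}a_jy^j$ be $q_J$ plus the Taylor polynomial of $\Gamma$ of degree $J$. By Lemma 5.3,
$$\|T-Q(y)\|_2\le C/r(J),\qquad|a_j|\le C^J .$$
Define $A(\omega)=\sum_ja_jw_1^{-j}\cos j\omega$. Then $\sup|A|+\sup|A'|\le(C_*/h)^J$, and (5.5) gives $\mathbb E\{A(\omega)\mid\mathbf X,\delta=1\}=Q(y)$.

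The variables $(\mathbf X_i,\xi_i,\delta_i)_{i\le n}$ have the same law under both hypotheses. Condition on them, on the event that the phases are independent and uniform and that $\max_iT_i\le C\log n$. This event has probability tending to one.

The observed responses are then independent. Under $\mathsf H_0$ they are $N(0,1)$. Under $\mathsf H_1$, the $i$th is a mixture of laws $N(\mu,1)$ with $\mu=\Delta\{T_i-A(\omega)\}$, and $|\mu|\le n^{-1/3}$ because $J\le\log n$. If $\mu'$ is an independent copy of $\mu$, its chi-square divergence from $N(0,1)$ is
$$\mathbb Ee^{\mu\mu'}-1\le(\mathbb E\mu)^2+n^{-4/3}=\Delta^2\{T_i-Q(y_i)\}^2+n^{-4/3}.$$
The conditional Kullback–Leibler divergence is at most the sum of these terms, whose expectation is at most $Cc_*^2+n^{-1/3}$. The inequalities of Pinsker and Jensen give the claim for small $c_*$. □

By Le Cam's two-hypothesis argument, every estimator of $\beta_0$ then has error at least $\Delta/2$ with probability at least $1/4$, under one of the hypotheses and for some realization of $\omega$.

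### Proof of Theorem 3.1

*(i)* Work in the coordinates $(T,Z)$, and let $S=\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^\top$. Apply Lemma 5.4 with $\tau=0$ and minimize over $q$. With probability tending to one,
$$S\succeq cn\operatorname{diag}\{r(J)^{-2},I_{p-1}\}. \tag{5.6}$$

A coordinate of $\widehat\beta_n$ has the form $\sum_iW_iY_i$. The weights depend only on $(\mathbf X_i,\delta_i)_{i\le n}$, vanish for nonrespondents, and annihilate polynomials of degree $J$ in $u_i$. The quantity $|W|^2=\sum_iW_i^2$ is the corresponding diagonal entry of $S^{-1}$. By (5.6), it is at most $Cr(J)^2/n$ for $\beta_0$ and at most $C/n$ for the other coordinates.

For every $q\in\mathcal P_J$, the estimation error equals
$$\sum_iW_i\{Y_i-\mathbf X_i^\top\beta-\Lambda(u_i)\}+\sum_iW_i(\Lambda-q)(u_i). \tag{5.7}$$
By Lemma 5.1, the first sum is conditionally centered, with variance at most $C|W|^2$. We can choose $q$ with $|\Lambda-q|\le C\rho^{-J}\le C/n$, so the second sum is at most $C|W|/\sqrt n$. Since $r(J)\asymp r(\log n)$, (i) follows.

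*(ii)* Split the space of curves into $n^3$ sets of equal probability. Let $\omega$ be constant on each set, with independent uniform values. Two sample curves share a set with probability at most $1/n$, so $\omega$ is a phase field. Apply Lemma 5.5 with $h=1/5$ and $J=\lfloor c\log n\rfloor$, where $c$ is small. For large $n$, all the models involved have $|m|\le1$ and $|b|\le1$.

*(iii)* The conditional variance in (5.7) is now at least $c|W|^2$, so the second sum is negligible. The conditional fourth moments of the terms in braces in the first sum are bounded. By Lyapunov's theorem, it suffices to show that $\max_iW_i^2/|W|^2\to0$ in probability.

We have $W_i=\delta_i\psi(\mathbf X_i)$ for some $\psi\in V$. By (5.4) and (5.3),
$$\max_i\frac{W_i^2}{|W|^2}\le\frac Cn\max_i\sum_je_j(\mathbf X_i)^2=O_P(J^Cn^{-1/2}).\qquad\square$$

### Proof of Theorem 3.2

Write $r_{\alpha'}$ for the function $r$ with $\nu=\nu_0/\alpha'$, and keep $r=r_\alpha$. Choose $k$ and $N$ in Lemmas 5.2 and 5.3 for the largest value of $\nu$. The preceding lemmas then hold uniformly over $\alpha'\in[\alpha_-,\alpha_+]$.

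*Step 1: Hellinger accuracy.* The true function $\mathbb P(\delta=1\mid X=x)$ belongs to the class (2.4). Each member of the class is within $\varepsilon$ of a bounded polynomial of degree $C\log(1/\varepsilon)$ in $e^{-\alpha'x}$. Also $|\partial\pi_{\alpha',G}/\partial\alpha'|\le C$. Discretizing $\alpha'$ and the coefficients bounds the entropy in supremum norm by $C\log^2(1/\varepsilon)$.

A cover of radius $\varepsilon^2$ in supremum norm gives Hellinger brackets of size $C\varepsilon$ for the law of $(X,\delta)$. So the bracketing entropy satisfies $\mathcal H(\varepsilon)\le C\log^2(1/\varepsilon)$.

We use [20, Theorem 1]. It provides universal constants $c_1,c_2,c_3>0$ such that, if $\int_0^{2\varepsilon}\mathcal H^{1/2}(c_1x)\,dx\le c_2\sqrt n\,\varepsilon^2$, a maximum likelihood estimator is at Hellinger distance at least $\varepsilon$ from the truth with probability at most $4e^{-c_3n\varepsilon^2}$. Here $\varepsilon=C\log n/\sqrt n$ is admissible. The Hellinger error $\mathsf h$ is therefore $O_P(J/\sqrt n)$.

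*Step 2: accuracy of $\widehat\alpha$.* Let $\alpha_1<\alpha_2$ be the true value and the unrounded estimate, in increasing order. If they are equal, there is nothing to prove. Let $\pi_1,\pi_2$ be the corresponding functions (2.4). Put $s=\alpha_1/\alpha_2$ and $v=e^{-\alpha_2X}$.

The function $\pi_2$ is within $C/n$ of $\mathcal P_J$ in the variable $v$, so $|\int\Psi_J\pi_2\,d\theta|\le C/n$. For $\pi_1$ we use Kato's formula [21], valid for $t>0$ and $0<s<1$:
$$\frac1{1+tv^s}=\frac{\sin\pi s}\pi\int_0^\infty\frac{ty^s}{|1+ty^se^{i\pi s}|^2}\,\frac{dy}{v+y}.$$
An atom at $t=0$ contributes a constant, which $\Psi_J$ annihilates. By Lemma 5.2(iii), we may keep only $y\in[J^{-2},2J^{-2}]$. The mixing measure has mean at least $e^{-B}$, and $s\ge\alpha_-/\alpha_+$. Hence
$$\int\Psi_J\pi_1\,d\theta\ge c(1-s)J^{-2s}.$$

Both $1-\pi_1$ and $1-\pi_2$ are at most $e^Bv^s$, so $\mathbb E\{(\pi_1-\pi_2)^2/v^s\}\le C\mathsf h^2$. By the Cauchy–Schwarz inequality and Lemma 5.2(ii),
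$$\Big|\int\Psi_J(\pi_1-\pi_2)\,d\theta\Big|\le CJ^{-s}r_{\alpha_2}(J)\,\mathsf h .$$
Since $r_{\alpha_2}\le r$, we obtain $1-s\le CJr(J)\mathsf h+CJ^2/n$. After rounding,
$$\widehat\alpha-\alpha=O_P\{J^2r(J)/\sqrt n\}. \tag{5.8}$$

*Step 3: the slope.* By (5.8), with probability as close to one as desired, $\widehat\alpha$ is one of at most $J^C$ nonrandom grid points near $\alpha$. At each of them, $r_{\alpha'}(J)\asymp r(J)$. Lemma 5.4 and a union bound show that the weights of $\widetilde\beta_n$ satisfy $|W|^2=O_P(r(J)^2/n)$.

These weights still depend only on $(X_i,\delta_i)_{i\le n}$, so the noise term in (5.7) is $O_P(|W|)$. It remains to bound $\sum_iW_i\Lambda(u_i)$, where the weights now annihilate polynomials in $\widehat u_i$.

With $\sigma=\alpha/\widehat\alpha$, Taylor's formula gives, uniformly in $i$,
$$\Lambda(u_i)=\Lambda(\widehat u_i^{\,\sigma})=\Lambda(\widehat u_i)+(\sigma-1)\,\widehat u_i\Lambda'(\widehat u_i)\log\widehat u_i+O\{(\sigma-1)^2\}.$$
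The first and last terms contribute $o_P(|W|)$.

For the middle term, choose $P\in\mathcal P_{\lfloor J/2\rfloor}$ within $C/n$ of $v\Lambda'(v)$. By Lemma 5.3,
$$|v\Lambda'(v)\log v+P(v)q_{\lfloor J/2\rfloor}(v)|\le CvR_J(v)+CJ^2/n .$$
Since $\max_iX_i=O_P(\log n)$, all the ratios $\widehat u_i/u_i$ lie in $[1/2,2]$ with probability tending to one. Lemma 5.3 then gives
$$\sum_i\{\widehat u_iR_J(\widehat u_i)\}^2=O_P\{nJ^{-4}r(J)^{-2}\}.$$
The middle term therefore contributes
$$|W|\,|\sigma-1|\,O_P\{\sqrt n\,J^{-2}r(J)^{-1}\}=O_P(|W|),$$
by (5.8). This proves the upper bound.

The lower bound is that of Theorem 3.1(ii), whose models have $e^{-b}\ge4/5\ge e^{-B}$. □

### Proof of Theorem 3.3

Since $\lambda_D\le C/D$, we have $D_n=o(\log n)$. The sequence $D_n$ is eventually constant in finite rank, and tends to infinity otherwise. The last assertion therefore follows from the rate.

*Upper bound.* Put $D=D_n+1$, so that $\lambda_D<n^{-1/D}$. Fix $0<c_1<1-1/\gamma$. Then
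$$\sum_{j\ge D}\lambda_j\le\lambda_D^{c_1}\sum_j\lambda_j^{1-c_1}\le Cn^{-c_1/D}.$$
Let $\ell=n^{-c_1/(10D)}$, which tends to zero. With probability tending to one, the component of $\xi$ beyond its first $D_n$ scores has norm at most $\ell$. With probability at least $3/4$, those first scores lie in a ball of fixed radius. That ball is covered by $(C/\ell)^{D_n}\le n^{1/8}$ balls of radius $\ell$.

We thus obtain at most $n^{1/8}$ disjoint cells of diameter at most $4\ell$ and total probability at least $1/2$. Keep only the cells of probability at least $n^{-1/8}/4$. Their total probability is at least $1/4$. For large $n$, the oscillation of $t=e^{-b}$ on each cell is at most $h:=\ell^{\eta/2}$, and $h\ge n^{-1/8}$.

The function $F(\tau)=\mathbb E(1+\tau u)^{-1}$ is decreasing on $[0,e^B]$, with $|F'|$ bounded above and away from zero. The response probability of a cell $\mathcal C$ is $\mathbb E\{F(t)\mid\xi\in\mathcal C\}$. Let $\tau_{\mathcal C}$ be the point of $h\mathbb Z\cap[0,e^B]$ at which $F$ is closest to the observed response rate of the cell.

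With probability tending to one, every cell contains at least half its expected number of observations, hence at least $n^{7/8}/8$. By Hoeffding's inequality, all the response rates are also accurate to within $n^{-1/4}$. On this event, $|t-\tau_{\mathcal C}|\le Ch$ on every cell $\mathcal C$.

Estimate $\beta$ by complete-case least squares on the retained cells. Use a common slope and, in each cell, a separate polynomial of degree
$$J=J_0+\lceil2\log n/\log(1/h)\rceil\asymp D$$
in the variable $v_{\tau_{\mathcal C}}$. By Lemma 5.1(ii), the approximation error in each cell is at most $(Ch)^J\le1/n$.

By (A1), Lemma 5.4 applies within each cell, conditionally on the cell labels. It holds simultaneously for all cells and all grid values of $\tau$, except with probability at most $Cn^{1/8}n^{1/8}J^Cn^{-7/8}\to0$. Summing over the cells gives (5.6).

The weights depend only on the $\mathbf X_i$, the $\delta_i$ and the cell labels. Conditioning on these variables, the argument for (5.7) gives the error $O_P(r(J)/\sqrt n)$, and $r(J)\asymp r(D_n+1)$.

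*Lower bound.* In finite rank, the parametric submodel with $m=b=0$ gives $n^{-1/2}$. Suppose now that the rank is infinite. Put $D=D_n\to\infty$ and $\ell=n^{-4/D}$, and let $x\in\mathbb R^D$ be the first $D$ scores of a curve.

Since $\lambda_D\ge n^{-1/D}$, two independent curves have scores within distance $\ell$ in the maximum norm with probability at most $(\ell/\sqrt{\lambda_D})^D\le n^{-7/2}$. So all pairs in the sample are farther apart than $\ell$, with probability tending to one.

We use the standard device of shifted grids. Take $D+1$ partitions of $\mathbb R^D$ into cubes of side $\ell$, the $l$th being shifted by $l\ell/(D+1)$ in every coordinate, $0\le l\le D$. For each cube $\mathsf Q$ of these partitions, define
$$\zeta_{\mathsf Q}(x)=\min\{1,\ 2(D+1)\operatorname{dist}_\infty(x,\mathsf Q^c)/\ell\}.$$
Each coordinate of $x$ is at distance less than $\ell/(2D+2)$ from a face for at most one partition. There are $D$ coordinates and $D+1$ partitions, so $\zeta_{\mathsf Q}(x)=1$ for at least one cube.

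Let the $U_{\mathsf Q}$ be independent and uniform on $[0,2\pi]$, and set
$$\omega(x)=\sum_{\mathsf Q}U_{\mathsf Q}\zeta_{\mathsf Q}(x).$$
Each $\omega(x)$ is uniform modulo $2\pi$. Points more than $\ell$ apart involve disjoint sets of the $U_{\mathsf Q}$. Hence $\omega$ is a phase field.

The Lipschitz constant of $\omega$ is at most $4\pi(D+1)^2/\ell$. For large $n$, this is at most $n^{7/D}$, because $D\le C/\lambda_D\le Cn^{1/D}$ and $n^{1/D}\to\infty$.

Apply Lemma 5.5 with $h=n^{-8/D}$ and $J=\lfloor D/100\rfloor$. For large $n$, we have $(C_*/h)^J\le n^{9J/D}\le n^{1/8}$, as required. The supremum norm and the Lipschitz constant of $b$ are at most $2hn^{7/D}\to0$. Those of $m$ are at most $\Delta n^{1/8+7/D}\to0$. Both functions therefore satisfy the required bounds and the Hölder condition for large $n$. Finally, $\Delta\asymp r(D_n+1)/\sqrt n$, which completes the proof. □
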